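# On the Number of Function Evaluations of Timonov's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov's algorithm, as corrected by Hansen, Jaumard and Lu, maximizes a univariate Lipschitz function by evaluating it where the expected reduction in length of the region of indeterminacy is largest. We determine its cost on functions whose global maxima have finite orders, the largest being $q>1$. When the algorithm converges on such a function, the number of evaluations it needs to certify a small tolerance $\varepsilon$ is the $q$-th power of the number needed by Piyavskii's algorithm, up to factors depending only on $q$. It thus has the order of a passive grid search for $q=2$ and a worse order for $q>2$. Convergence holds if all level sets have measure zero, and fails for every nonconstant $C^2$ function that attains its maximum on an interval.

**Key words.** Global optimization, Lipschitz function, region of indeterminacy, rate of convergence.

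## 1. Introduction

We consider the problem

$$\max_{x\in[a,b]} f(x), \tag{1}$$

where a constant $L$ is known such that

$$|f(x)-f(y)|\le L|x-y|\qquad (x,y\in[a,b]). \tag{2}$$

After evaluations at $x_1,\dots,x_n$, the function lies below the *saw-tooth cover* $F_n(x)=\min_i\{f(x_i)+L|x-x_i|\}$. The *incumbent* is $z_n=\max_i f(x_i)$, and the *gap* $G_n=\max F_n-z_n$ is the best error bound that the data allow. The set $\{F_n\ge z_n\}$ is the *region of indeterminacy*.

The algorithm of Piyavskii [7] and Shubert [8] evaluates $f$ under the highest peak of $F_n$. Timonov [9] proposed to maximize the expected reduction in length of the region of indeterminacy, taking the unknown value to be uniformly distributed among those allowed by (2). Hansen, Jaumard and Lu [5] proved that this criterion selects a peak point, though not always the highest. This gives the following rules, in which ties are broken in any fixed way.

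TIMONOV'S ALGORITHM (corrected version)

> *Initialization.* Evaluate $f$ at $x_1=a$ and $x_2=b$; $n\leftarrow2$.
>
> While $G_n>\varepsilon$ do
>
> > for each tooth $i$ with peak above $z_n$, compute the expected reduction $\Delta_i$ at its peak point;
> >
> > evaluate $f$ at the peak point $x_{n+1}$ of a tooth with largest $\Delta_i$;
> >
> > $n\leftarrow n+1$
>
> EndWhile.

The algorithm *converges* if $G_n\to0$ when it is run with $\varepsilon=0$. An example in [5] shows that it need not converge. It is also suggested there, on the basis of a short argument and of experiments, that when it does converge it uses nearly as few evaluations as Piyavskii's. We ask what the true relation is between the two numbers of evaluations, $N_T(\varepsilon)$ and $N_P(\varepsilon)$.

Say that a global maximizer $\xi$ has *order* $s\ge1$ if, on each side of $\xi$ lying in $[a,b]$, $f$ is continuously differentiable near $\xi$ (except possibly at $\xi$) and

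$$f'(x)\sim-\kappa s\,\operatorname{sign}(x-\xi)\,|x-\xi|^{s-1}\qquad(x\to\xi), \tag{3}$$

where $\kappa>0$ may depend on the side. Say that $f$ has *order* $q$ if all its global maximizers have an order and the largest is $q$. There are then finitely many of them. Every nonconstant real-analytic function with an interior global maximizer has an order $q\ge2$.

Our main result is that, if $f$ has order $q>1$ and the algorithm converges, then

$$c\,N_P(\varepsilon)^q\le N_T(\varepsilon)\le C\,N_P(\varepsilon)^q$$

for all small $\varepsilon$, where $c,C>0$ depend only on $q$. The resulting orders of growth are as follows.

| | Piyavskii | Passive grid | Timonov |
|---|---|---|---|
| $f=-x^2$ on $[-1,1]$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $f=-x^4$ on $[-1,1]$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ |
| order $q>1$ | $\varepsilon^{-(q-1)/q}$ | $\varepsilon^{-1}$ | $\varepsilon^{-(q-1)}$ |

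The cause is a tooth that stands on low basis points and barely exceeds the incumbent. Splitting it gains little more than its own interval, whereas an evaluation near the maximizer may raise the incumbent and shorten all intervals at once. The algorithm therefore refines the top of $f$ to precision $\varepsilon^q$ before it removes such a tooth of excess $\varepsilon$.

The cost of Piyavskii's algorithm was related to an integral of $f$ in [4]. Multivariate upper and lower bounds for certified optimization are given in [1, 3, 10]. Our estimate of $N_P$ and the packing argument of Lemma 5 belong to this line of work. A Gaussian-process analogue of Timonov's criterion appears in Picheny [6], and the consistency of related one-step strategies is studied in [2]. We know of no earlier rate for Timonov's algorithm.

Section 2 estimates the expected reductions. Section 3 treats convergence, and Section 4 proves the main result. Section 5 shows that, for functions of order $q>1$ with null level sets, the suggestion of [5] becomes asymptotically correct if teeth within $\varepsilon$ of the incumbent are discarded.

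## 2. Teeth and Expected Reductions

We normalize so that $L=1$ and $\max f=0$. A *tooth* is the part of a cover above a *base* $[y,y']$ joining consecutive evaluation points. Let $w=y'-y$ be its width and $\sigma=(f(y')-f(y))/w$. Its *peak* $u$, *peak point* $x$ and *rise* $h$ are

$$u=\frac{f(y)+f(y')+w}{2},\qquad x=\frac{y+y'+\sigma w}{2},\qquad h=u-\max\{f(y),f(y')\}=\frac{(1-|\sigma|)w}{2}. \tag{4}$$

The rise is also the distance from $x$ to the nearer basis point, which is one with the larger value. The values allowed at $x$ form the interval $[u-2h,u]$.

If $h>0$, an evaluation at $x$ *splits* the tooth into two *children*, with widths $(1\pm\sigma)w/2$ and common peak $(u+f(x))/2\le u$. Starting from the base $[a,b]$, this defines a binary *tree* of teeth which depends only on $f$. All covers below arise from finitely many splittings. We use two facts repeatedly.

* The peak points of two teeth of the tree are at least the smaller of their rises apart. Hence at most $(b-a)/t$ teeth have rise at least $t$.
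* Until a tooth has been split, it or one of its ancestors belongs to the cover, so the gap is at least its peak. Hence every tooth with $u>\varepsilon$ is split before $G\le\varepsilon$.

Fix a cover with incumbent $z=-r$ and gap $G$. Tooth $j$ is *active* if its *excess* $d_j=u_j-z$ is positive. In that case $d_j\le h_j$, and the tooth contributes an interval of length $2d_j$ to the region of indeterminacy. Put

$$p_j=\frac{d_j}{2h_j}\le\frac12,\qquad S(t)=\sum_j\min\{d_j,t\},$$

where sums run over active teeth. If the value $v$ is found at the peak point of tooth $i$, the region of indeterminacy is shortened by

$$R_i(v)=2\min\{|v-z|,d_i\}+2\sum_{j\ne i}\min\{(v-z)_+,d_j\}. \tag{5}$$

This collects the cases in the proof of [5, Theorem 1].

Let $\Delta_i$ be the mean of $R_i(u_i-2h_iU)$, and $\Delta_{\max}=\max_i\Delta_i$. Here $U$ has a fixed density on $[0,1]$ lying between $1/K$ and $K$. Timonov's hypothesis is $K=1$, which gives the expression in [5, Corollary 2]. We allow any $K\ge1$ to show that our conclusions do not depend on uniformity.

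**LEMMA 1.** *Every active tooth $i$ satisfies*

$$\frac{1}{2K}\max\{d_i,\;p_iS(d_i)\}\le\Delta_i\le2d_i+2Kp_iS(d_i). \tag{6}$$

*If $k\ne i$ and $d_k\ge d_i$, then*

$$\Delta_k-\Delta_i\ge\frac{d_k}{2K}-2d_i-K\,\frac{h_k-d_k+d_i}{h_k}\,S(d_i). \tag{7}$$

*Proof.* We have $v-z=2h_i(p_i-U)\le d_i$. The first term of (5) is at most $2d_i$. It is at least $d_i$ when $|U-p_i|\ge p_i/2$, which has probability at least $1/(2K)$. The second term is at most $2(S(d_i)-d_i)$, and it vanishes unless $U<p_i$. When $U\le p_i/2$ we have $R_i\ge S(d_i)$. These observations give (6).

For tooth $k$, the second term of (5) is at least $2(S(d_i)-d_i)$ when $U\le(d_k-d_i)/(2h_k)$. The probability of this event falls short of that of $U<1/2$ by at most $K(h_k-d_k+d_i)/(2h_k)$. This gives (7). □

For a level $\zeta$ and $t>0$, let

$$\varphi_\zeta(t)=\int_a^b\min\Big\{1,\frac{t}{|f(x)-\zeta|}\Big\}\,dx .$$

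**LEMMA 2.** *For all $t>0$,*

$$S(t)\le\sum_j\min\{h_j,t\}\le\varphi_z(2t). \tag{8}$$

*If $\Delta_i\ge G/(2K)$, as is the case for the selected tooth, then*

$$G\le2K(2+K)\,\varphi_z(2h_i). \tag{9}$$

*Proof.* On the interval of length $h_j$ joining the peak point of tooth $j$ to the nearer basis point, both $f$ and $z$ lie in $[u_j-2h_j,u_j]$. There the integrand of $\varphi_z(2t)$ is at least $\min\{1,t/h_j\}$. These intervals do not overlap, so (8) follows.

By (6), $\Delta_{\max}\ge G/(2K)$ and $\Delta_i\le(2+K)S(d_i)\le(2+K)\varphi_z(2h_i)$. □

## 3. Convergence

**THEOREM 1.** *Suppose all level sets of $f$ have measure zero. For each $g>0$, the number of iterations with $G>g$ is bounded in terms of $f$, $K$ and $g$. In particular, the algorithm converges.*

*Proof.* If $\zeta_m\to\zeta$ and $t_m\to0$, then $\varphi_{\zeta_m}(t_m)\to0$ by dominated convergence. Thus $\varphi_\zeta(t)\to0$ as $t\to0$, uniformly for $\zeta$ in the range of $f$. By (9), the teeth selected while $G>g$ have rises bounded away from zero, and the tree has finitely many such teeth. □

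To show that some teeth are split late, or never, we need to describe the tree where $f$ is nearly flat. For $0<X<b-a$, an *$X$-block* is a tooth of width at most $X$ whose parent has width greater than $X$. The bases of distinct $X$-blocks do not overlap, and every tooth of width at most $X$ is an $X$-block or descends from one.

**LEMMA 3.** *Let $0<\rho<b-a$, and suppose $f$ is $\frac12$-Lipschitz within distance $2\rho$ of $\xi$. Let $|x-\xi|\le\rho$. Every tooth whose base contains $x$ satisfies*

$$h\ge\tfrac14\min\{w,\rho\},\qquad u\ge f(x)+\tfrac14\min\{w,\rho\}. \tag{10}$$

*For $X\le\rho$, some $X$-block contains $x$ in its base, and every such block has width at least $X/4$. If $x<b$, the block can be chosen to contain points to the right of $x$.*

*Proof.* A portion of the base of length at least $\min\{w,\rho\}$ lies within $\rho$ of $x$. Hence

$$|f(y)-f(x)|+|f(y')-f(x)|\le w-\tfrac12\min\{w,\rho\},$$

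and (4) gives (10). The children have widths $h$ and $w-h$. So if $w>X$, both have width between $X/4$ and $w-X/4$. The remaining assertions follow by descending through children that contain $x$. □

**LEMMA 4.** *Let $B$ be a tooth of width $W$ on whose base $f$ is $\eta$-Lipschitz. Let $m\ge0$ satisfy $(m+1)\eta\le\frac12$, and put $\omega_m=2^{-m-1}W$ and $e=2(m+1)\eta\,\omega_m$. For each descendant of $B$ in generation $m$, and each $x$ in its base,*

$$|h-\omega_m|\le e,\qquad|u-f(x)-\omega_m|\le e. \tag{11}$$

*Proof.* The half-width $w/2$ equals $\omega_m$ times $m$ factors lying in $[1-\eta,1+\eta]$. Thus $|w/2-\omega_m|\le2m\eta\,\omega_m\le\omega_m$. By (4), both $h$ and $u-f(x)$ differ from $w/2$ by at most $\eta w/2\le2\eta\,\omega_m$. □

**COROLLARY 1.** *Let $B$ have width $W$, and let $f$ be $\eta$-Lipschitz on its base. Suppose the base contains a global maximizer, and let $M>0$ be the maximum of $|f|$ on it. If*

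$$2\eta M\log_2(4W/M)<t\le M/8, \tag{12}$$

*then the tree contains a tooth with $t<u<2t$ and $M/8\le h\le M$.*

*Proof.* Since $M\le W$, we can choose $m\ge0$ with $M/4<\omega_m\le M/2$. Then $m+1<\log_2(4W/M)$, so $(m+1)\eta<1/16$ and $e<t/2\le M/16$. The number $3t/2-\omega_m$ lies in $[-M,0]$, so it equals $f(x)$ for some $x$ in the base. Apply (11) to a descendant of generation $m$ containing $x$. □

In the example of [5], the algorithm misses the global maximum. The next theorem gives a broad class of functions on which it cannot certify the maximum even after finding it.

**THEOREM 2.** *Let $f\in C^2[a,b]$ be nonconstant and attain its maximum on an interval of positive length. Then the algorithm does not converge, and $N_T(\varepsilon)=\infty$ for all small $\varepsilon$.*

*Proof.* The gap is nonincreasing, so it suffices to refute $G_n\to0$. Let $J$ be a maximal interval of maximizers of positive length. By symmetry we may assume that its right endpoint $\xi$ is less than $b$.

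A tooth whose base meets $J$ in length $\ell$ has $u\ge\ell/2$. If $G_n\to0$, then from some iteration $n_0$ on we have $z=0$, and the teeth with base inside $J$ have total width at least $|J|/2$. These teeth have $d=w/2$ and $p=1/2$. Applying (6) to the widest gives

$$\Delta_{\max}\ge\lambda:=|J|/(16K)\qquad(n\ge n_0).$$

Fix $\nu\in(0,\frac18]$ with $8\nu K(b-a)<\lambda/2$. Take an $X$-block containing $\xi$ and points to its right, and let $X\to0$. Then $M>0$ and $M\to0$.

Let $\Lambda>0$ bound $|f''|$. For $x$ near $\xi$, Taylor's formula gives Glaeser's inequality

$$0\ge f\big(x+f'(x)/\Lambda\big)\ge f(x)+f'(x)^2/(2\Lambda).$$

So we may take $\eta=\sqrt{2\Lambda M}$, and (12) holds with $t=\nu M$ once $X$ is small. We obtain a tooth $Q$ with $0<u<2\nu M$ and $M/8\le h\le M$.

For small $X$, $Q$ is not among the teeth split before iteration $n_0$. If it belongs to a later cover, it has $d=u$ and $p\le8\nu$. Since $S\le(b-a)/2$, (6) gives

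$$\Delta_Q\le4\nu M+8\nu K(b-a)<\lambda$$

for small $X$. Thus $Q$ is never split, and $G_n\ge u>0$ for all $n$, a contradiction. □

## 4. Number of Evaluations

From now on $f$ has order $q>1$. Put

$$\beta=1-1/q,\qquad A=\sum\kappa^{-1/q},$$

where the sum runs over the sides of the maximizers of order $q$.

**THEOREM 3.** *Suppose $f$ has order $q>1$ and Timonov's algorithm converges on $f$. There are $c,C>0$, depending only on $q$ and $K$, such that for all sufficiently small $\varepsilon$,*

$$cA\varepsilon^{-\beta}\le N_P(\varepsilon)\le CA\varepsilon^{-\beta},\qquad cA^q\varepsilon^{1-q}\le N_T(\varepsilon)\le CA^q\varepsilon^{1-q}. \tag{13}$$

*Hence $N_T(\varepsilon)/N_P(\varepsilon)^q$ eventually stays between two positive constants depending only on $q$ and $K$.*

How small $\varepsilon$ must be depends on $f$. The constants implicit in $O(\cdot)$ and $\asymp$ below may depend on $f$ and $K$.

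Choose $q'\in(1,q)$ at least as large as all the smaller orders, and so close to $q$ that

$$\gamma:=q/q'-1\le\beta/2 .$$

Choose $0<\rho<b-a$ so that, within $2\rho$ of each maximizer of order $q$, $f$ is $\frac12$-Lipschitz and has no other maximizer. Let $\Omega$ be the set of points within $\rho$ of a maximizer of order $q$, and put $E_t=\{x\in\Omega:f(x)\ge-t\}$. By (3), for small $t$, the set $E_t$ lies within $O(t^{1/q})$ of those maximizers, and

$$|E_t|\ge\tfrac12At^{1/q},\qquad|\{f\ge-t\}\setminus\Omega|=O(t^{1/q'}). \tag{14}$$

For $x,x'$ near a maximizer of order $s$ and on the same side of it, (3) gives $|f(x)-f(x')|\ge\frac\kappa2|x-x'|^s$. That side therefore meets $\{|f-\zeta|\le t\}$ in a set of diameter at most $(4t/\kappa)^{1/s}$. Summing over sides, we find $t_0>0$ such that

$$|\{|f-\zeta|\le t\}|\le5At^{1/q}\qquad(|\zeta|\le t_0,\ 0<t\le t_0). \tag{15}$$

Now $\varphi_\zeta(t)=\int_0^1|\{|f-\zeta|\le t/\tau\}|\,d\tau$, and the range $\tau<t/t_0$ contributes $O(t)$. Hence, for small $t$,

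$$\varphi_\zeta(t)\le(6A/\beta)\,t^{1/q}\qquad(|\zeta|\le t_0). \tag{16}$$

We need four lemmas. The first counts evaluations.

**LEMMA 5.** *For small $\delta>0$, at most $(36A/\beta)\delta^{-\beta}$ of the teeth split in a run satisfy $4h\ge|f(x)|+\delta$, where $x$ is the peak point.*

*Proof.* The function $\psi=|f|+\delta$ is $1$-Lipschitz. Let $x$ and $x'$ be two such peak points, with $x$ evaluated later. Then $\psi(x)\le4|x-x'|$, and so $\psi(x')\le5|x-x'|$.

The intervals of radius $\psi(x)/10$ around these peak points are therefore disjoint, and they lie in $[a,b]$. Each contributes more than $1/6$ to $\int_a^b dx/\psi\le\varphi_0(\delta)/\delta$. Now use (16). □

The second lemma shows that the error $r$ of the incumbent is small compared with the rise of the selected tooth.

**LEMMA 6.** *Let tooth $k$ of a cover contain a maximizer of order $q$ in its base. If $G$ is small, then $k$ is active and $r^{1/q}=O(d_k)$. Moreover, for each $\nu>0$ there is $g_\nu>0$ such that, if $G\le g_\nu$, every active tooth $i$ with $r>\nu h_i$ satisfies $d_i<d_k$ and $\Delta_i<\Delta_k$.*

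*Proof.* By (10), $w_k\le4G$ when $G$ is small. The values at the basis points of tooth $k$ are $O(w_k^q)$. Hence $r=O(w_k^q)$, and both $h_k$ and $d_k$ equal $w_k/2+O(w_k^q)$. This proves the first assertion.

If $r>\nu h_i$, then $d_i\le h_i=O(w_k^q)$ for fixed $\nu$, and $S(d_i)=O(w_k)$ by (8) and (16). So $d_i<d_k$ for small $G$, and (7) gives $\Delta_k-\Delta_i\ge w_k/(4K)-o(w_k)>0$. □

The third shows that a large expected reduction remains available for a long time.

**LEMMA 7.** *If $n$ is large, every cover with $n$ evaluation points and $G<\rho/8$ satisfies*

$$n\ge(A/32)^q\,(16K\Delta_{\max})^{1-q}. \tag{17}$$

*Proof.* Define $\delta$ by $32n\delta^\beta=A$. For large $n$ we have $\delta\le\rho/8$, and $|E_\delta|\ge16n\delta$ by (14). By (10), a tooth meeting $E_\delta$ has $d\ge\frac14\min\{w,\rho\}-\delta$, and therefore $w<\rho$.

The teeth with $w<8\delta$ have total width less than $8n\delta$. So the other teeth meeting $E_\delta$ have total width at least $8n\delta$. Each of them has $d\ge w/8$ and $p\ge d/w\ge1/8$. Applying (6) to the one with largest excess gives $\Delta_{\max}\ge n\delta/(16K)$, which is (17). □

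The last shows that few teeth have their peak close to a given level.

**LEMMA 8.** *There is $t_*>0$ such that, for $0<t\le t_*$, $|\zeta|\le t$ and $0<\nu\le1$, the number of teeth of the tree with $t/2<h\le t$ and $|u-\zeta|\le\nu t$ is*

$$O\big(t^{-\beta}(\nu^{1/q}+t^{\gamma/q})\big),$$

*uniformly in $t$, $\zeta$ and $\nu$.*

*Proof.* At the peak point of such a tooth, $f\ge u-2h\ge-4t$. The intervals of radius $t/4$ around these peak points are disjoint and lie in $\{f\ge-5t\}$. For small $t$, those centered outside $\Omega$ do not meet $E_{5t}$. By (14), their number is $O(t^{1/q'-1})=O(t^{-\beta+\gamma/q})$.

The remaining teeth have peak point in $E_{4t}$, and $t<w\le4t$ by (10). Take $X=t^{1/q}$, which exceeds $4t$ for small $t$. Each of these teeth descends from an $X$-block of width at least $X/4$ lying within $O(X)$ of a maximizer of order $q$. There are $O(1)$ such blocks, and on each of them $f$ is $\eta$-Lipschitz with $\eta=O(X^{q-1})=O(t^\beta)$.

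Inside a block, each splitting multiplies the width by at most $3/4$. So the generation $m$ of one of our teeth is $O(\log(1/t))$, and $(m+1)\eta=o(t^\gamma)$. By Lemma 4, $t/4\le\omega_m\le2t$, which leaves at most four values of $m$ per block. The same lemma shows that the base of the tooth lies in

$$\{|f-(\zeta-\omega_m)|\le(\nu+t^\gamma)t\}.$$

For a given block and a given $m$, the bases do not overlap and have width greater than $t$. By (15), there are at most $5A\,t^{-\beta}(\nu+t^\gamma)^{1/q}$ of them. □

*Proof of Theorem 3.*

**(a) Piyavskii's algorithm.** Each selected tooth has $u\ge0$ and $h\ge d>\varepsilon$, so $|f(x)|+\varepsilon\le3h$ at its peak point. Lemma 5 gives $N_P\le2+(36A/\beta)\varepsilon^{-\beta}$.

At termination, (10) shows that every tooth meeting $E_\varepsilon$ has $w\le8\varepsilon$. By (14), $N_P\ge A\varepsilon^{-\beta}/16$.

**(b) Upper bound on $N_T$.** Consider the run with $\varepsilon=0$, which is infinite by (10). The gap tends to zero, and so does the rise $h$ of the selected tooth. From some iteration $n_0$ on, Lemma 6 gives $r\le h$, and (9) and (16) give $G\le C_1Ah^{1/q}$, where $C_1$ depends only on $q$ and $K$.

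As long as $G>\varepsilon$, we therefore have $h\ge\delta:=(\varepsilon/(C_1A))^q$. Also $f(x)\ge u-2h\ge-r-2h\ge-3h$ at the peak point. By Lemma 5,

$$N_T\le n_0+(36A/\beta)\,\delta^{-\beta}=n_0+(36/\beta)\,C_1^{q-1}A^q\varepsilon^{1-q}.$$

**(c) A tooth that must be split.** Fix $\theta$ with $1-1/q'<\theta<\beta$. Since $1-1/q'=\beta-\gamma/q\ge\gamma$, we have $\theta>\gamma$.

Let $X=\varepsilon^{1/(q(1+\theta))}$, and take an $X$-block containing a maximizer of order $q$. For this block, $W\asymp X$, $M\asymp X^q$ and $\eta=O(M^\beta)$. As $\varepsilon\asymp M^{1+\theta}$ and $0<\theta<\beta$, condition (12) holds with $t=\varepsilon$ for small $\varepsilon$. Corollary 1 yields a tooth $Q$ whose peak $u$ and rise $H$ satisfy

$$\varepsilon<u<2\varepsilon,\qquad H^{1+\theta}\asymp\varepsilon .$$

This tooth is split before the gap reaches $\varepsilon$. Consider the cover in which it is selected, and let $n<N_T(\varepsilon)$ be its number of evaluation points. As $\varepsilon\to0$ we have $H\to0$, hence $n\to\infty$ and $G\to0$. Lemma 6 then gives $r=o(H)$.

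We shall show that $\Delta_{\max}\le13\varepsilon$ in this cover.

**(d) A first estimate of $\Delta_{\max}$.** Put

$$d=u+r,\qquad p=\frac d{2H},\qquad\nu=8K^2p,\qquad D=\sum_{j:\,p_j<\nu}\min\{d_j,d\}.$$

Apply (6) to the tooth of largest excess among those with $p_j\ge\nu$, if there are any. It shows that their excesses sum to at most $2K\Delta_{\max}/\nu$. Since $\Delta_{\max}=\Delta_Q$, the upper bound in (6) gives $\Delta_{\max}\le2d+\frac12\Delta_{\max}+2KpD$, that is,

$$\Delta_{\max}\le4d+4KpD. \tag{18}$$

Each term of $D$ satisfies

$$\min\{d_j,d\}\le2\nu\min\{h_j,H\}. \tag{19}$$

So $D=O(pH^{1/q})$ by (8) and (16).

We claim that $r\le\varepsilon$ for small $\varepsilon$. Otherwise $d<3r$ and $p<3r/(2H)$. By Lemma 6, (6) and (18),

$$r^{1/q}=O(\Delta_{\max})=O\big(r+(r/H)^2H^{1/q}\big).$$

Dividing by $r^{1/q}$ gives $1=O(r^\beta+(r/H)^{2-1/q})$, which contradicts $r=o(H)$. Hence $r\le\varepsilon$, and so

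$$\varepsilon<d<3\varepsilon,\qquad\nu\asymp p\asymp H^\theta .$$

**(e) A sharper estimate of $D$.** We group the terms of $D$ by rise and use (19). Recall that $(1+\gamma)/q=1/q'$ and $\theta>\gamma$.

The teeth with $h_j\le\varepsilon$ contribute at most

$$2\nu\,\varphi_z(2\varepsilon)=O(\nu\varepsilon^{1/q})=O(\nu H^{1/q'}).$$

Next consider the teeth with $t/2<h_j\le t$, where $t=2^i\varepsilon\le t_*$ and $i\ge1$. They satisfy $|u_j-z|=d_j<2\nu t$, and $|z|\le t$. By Lemma 8, these groups together contribute

$$O\Big(\nu\sum_t\min\{t,H\}\,t^{-\beta}\big(\nu^{1/q}+t^{\gamma/q}\big)\Big)=O\big(\nu H^{1/q}(\nu^{1/q}+H^{\gamma/q})\big)=O(\nu H^{1/q'}).$$

Here the sums over $t\le H$ and over $t>H$ are geometric and dominated by $t\asymp H$, because $\gamma/q<\beta<1$.

The remaining teeth have rise greater than $t_*/2$. There are $O(1)$ of them, and they contribute $O(\nu H)$.

Altogether, since $\theta+1/q'>1$,

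$$pD=O(H^{2\theta+1/q'})=o(H^{1+\theta})=o(\varepsilon).$$

By (18), $\Delta_{\max}\le13\varepsilon$ for small $\varepsilon$. Lemma 7 now gives

$$N_T(\varepsilon)>n\ge(A/32)^q\,(208K\varepsilon)^{1-q}. \qquad\square$$

Undoing the normalization gives the following for Timonov's hypothesis $K=1$.

**COROLLARY 2.** *Let $f\in C^2[a,b]$ have null level sets and a unique global maximizer $\xi$, interior to $[a,b]$, with $f''(\xi)<0$. For small $\varepsilon$, up to absolute constant factors,*

$$N_P(\varepsilon)\ \text{ equals }\ \frac{L}{\sqrt{|f''(\xi)|\,\varepsilon}}\qquad\text{and}\qquad N_T(\varepsilon)\ \text{ equals }\ \frac{L^2}{|f''(\xi)|\,\varepsilon}.$$

*Proof.* Apply Theorems 1 and 3 to $f/L$ with tolerance $\varepsilon/L$, taking $q=2$ and $\kappa=|f''(\xi)|/(2L)$. □

A passive grid needs about $L(b-a)/(2\varepsilon)$ points. Thus even at a nondegenerate maximum, Timonov's algorithm loses to the grid once $L$ is a large enough multiple of $|f''(\xi)|(b-a)$.

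The delay concerns the upper bound rather than the incumbent. Under the hypotheses of Theorem 3, $G_n\asymp n^{-1/(q-1)}$, while Lemma 6 shows that the incumbent has error $O(G_n^q)$. The algorithm cannot take advantage of this, since $F_n$ itself satisfies (2), agrees with all the evaluations, and has a maximum exceeding the incumbent by exactly $G_n$.

## 5. Discarding Low Teeth

Suppose the tolerance is known in advance, and only teeth with $d_i>\varepsilon$ may be selected, the $\Delta_i$ being computed as before. This is a different algorithm: it always terminates, so the example of [5] does not apply to it. Let $N_T^*(\varepsilon)$ be its number of evaluations.

**THEOREM 4.** *If $f$ has order $q>1$ and all its level sets have measure zero, then $N_T^*(\varepsilon)/N_P(\varepsilon)\to1$ as $\varepsilon\to0$.*

*Proof.* Fix $\nu\in(0,1]$. While $G>\varepsilon$, the highest tooth may be selected. So (9) still holds, and the bound of Theorem 1 holds uniformly in $\varepsilon$. In Piyavskii's algorithm the selected tooth has $h\ge G$. For both algorithms, therefore, the number of iterations with $G>g_\nu$ is bounded independently of $\varepsilon$.

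At all other iterations the selected tooth has $r\le\nu h$. Otherwise tooth $k$ of Lemma 6 would have a larger excess and a larger expected reduction, and would be preferred by either rule.

Let $N_0$ be the number of teeth of the tree with $u>\varepsilon$. Both algorithms split all of them. Any other selected tooth has $u\le\varepsilon<u+r$ and $h>\varepsilon$. Apart from boundedly many, these teeth satisfy $|u-\varepsilon|\le\nu h$. Summing the bound of Lemma 8 with $\zeta=\varepsilon$ over $t=2^i\varepsilon\le t_*$ shows that their number is

$$O\big(\varepsilon^{-\beta}(\nu^{1/q}+\varepsilon^{\gamma/q})\big)+O_\nu(1).$$

Letting $\varepsilon\to0$ and then $\nu\to0$, we see that both $N_T^*$ and $N_P$ equal $N_0+o(\varepsilon^{-\beta})$. The lower bound on $N_P$ in (13) completes the proof. □

Theorem 4 agrees with the close counts reported in [5], although we do not know whether low teeth were discarded in those experiments. Together with Theorem 3, it shows that for these functions almost all the evaluations of the unmodified algorithm are spent on teeth that already meet the tolerance.
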